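# Does Surrogate Inference Survive Many Predictors? The Joint Law of the Surrogate Index and PPI++ in Proportional Dimension

Claude

*Autonomous unpublished manuscript*

## Abstract

When a long-term outcome is observed for only part of an experiment, the surrogate index and PPI++ use a fitted prediction model to bring in the remaining units. Chen (2026) derived their joint normal limit for a cross-fitted least-squares index with a fixed number of predictors. We prove a joint central limit theorem for the same estimators when the number of predictors can be proportional to the sample size, so that the index is not estimated consistently. The outcome model may be arbitrarily misspecified, and the predictors need not be Gaussian or independent. We require only uniformly integrable fourth moments and a well-conditioned training Gram matrix, and we allow a ridge penalty. We also give a closed-form covariance estimator that is consistent throughout this regime. The fixed-dimension theorem is a special case. Its variance formulas fail in proportional dimension: the PPI++ interval can undercover, and the size of the disagreement diagnostic can be arbitrarily close to one. The new covariance estimator repairs both.

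## 1 Introduction

An experimenter often has to report on a long-term outcome that has been observed for only some users. Short-term signals are available for all of them, and a prediction model converts those signals into estimated outcomes. The surrogate index (SI) compares the predictions across arms (Athey et al., 2019). PPI++ uses them to adjust the comparison of observed outcomes (Angelopoulos et al., 2023).

Take an experiment with 10,000 users, a fifth of them labeled. Five-fold cross-fitting trains each index on 1,600 outcomes. With 400 engagement features there is one coefficient for every four outcomes, and the error in the fitted index is comparable to the outcome noise.

Chen (2026, Proposition 3) gives the joint distribution of the two estimators without assuming surrogacy or a correct outcome model. That result supplies an SI interval and a test of disagreement between the estimators. It holds the number $q$ of predictors fixed, so it does not describe the experiment above. This paper removes that restriction.

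Three literatures bear on the problem. The *semiparametric surrogacy literature* allows flexible learners, but requires their predictions to converge (Chen and Ritzwoller, 2023; Kallus and Mao, 2025; Liu et al., 2026). Cross-prediction-powered inference has a similar stability requirement (Zrnic and Candès, 2024). Least-squares predictions do not converge when $q$ is proportional to $n$.

The *misspecified-regression literature* keeps the outcome model unrestricted and removes the bias that appears once $q$ reaches order $\sqrt n$ (Cattaneo et al., 2019). Chang and Kuchibhotla (2026) obtain normality for a debiased estimator when $q\log^2 n=o(n)$. In that range the variance is still the classical one.

The *many-regressor literature* reaches proportional dimension. Cattaneo et al. (2018), Kline et al. (2020), and Jochmans (2022) assume an exactly or approximately linear conditional mean. Lu et al. (2025) need no outcome model, but study a debiased adjustment for fixed pre-treatment covariates. The closest result on cross-fitting is by Jiang et al. (2025). They discovered variance inflation and cross-fold covariance for augmented inverse probability weighting, under Gaussian covariates and correctly specified models.

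To our knowledge, no earlier result gives a limit law and a consistent standard error for cross-fitted least squares with proportionally many dependent, non-Gaussian predictors and an unrestricted outcome model. Our contributions are:

1. *A joint limit law.* The unmodified SI and PPI++ estimators are jointly asymptotically normal in that setting (Proposition 1(a)). Chen's theorem follows under its original moment conditions (Proposition 2).
2. *A consistent covariance estimator.* The jackknife is inconsistent in proportional dimension (El Karoui and Purdom, 2018). We identify its error under arbitrary misspecification and remove it in closed form (Proposition 1(b)). This yields valid intervals and a valid diagnostic (Proposition 3).
3. *An explicit failure of the fixed-dimension formulas.* We compute the missing terms in a Gaussian design with a direct treatment effect (Proposition 4).

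**Organization.** Section 2 gives the estimators and the formal results, Section 3 the Gaussian example, and Section 4 the limitations. The appendices contain the proofs.

## 2 Setup and Methods

### 2.1 Notation, Estimands, and Sampling Regime

**Units, treatment, and outcomes.** Unit $i$ has a randomized treatment $T_i\sim\mathrm{Bernoulli}(p)$, with $p\in(0,1)$ fixed and known. It has an outcome $Y_i$ and a design vector $g_i\in\mathbb R^q$ built from its surrogates and covariates. The records $Z_i=(T_i,g_i,Y_i)$, $i\le n$, are i.i.d. Their law $P$ and the dimension $q$ may change with $n$. Put
$$A=\frac Tp-\frac{1-T}{1-p},\qquad \tau=\mathbb E[AY],\qquad d_0=\mathbb E[Ag].$$
By randomization, $\tau$ is the average treatment effect.

**Sampling regime.** Outcomes are observed on a labeled set $\mathcal L$. The units are split into a fixed number $K\ge2$ of equal folds $\mathcal I_1,\dots,\mathcal I_K$. The labeled set and the folds are independent of the records, and we condition on them. For a fixed $\pi\in(0,1]$ we require
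$$|\mathcal L\cap\mathcal I_k|=\pi n/K+o(n^{3/4}).\tag{1}$$
With random folds, both Bernoulli labeling and fixed-size random labeling give an error below $n^{2/3}$ with probability tending to one. A *cell* is the set of units with a given fold and label status.

**Prediction protocol.** Let $D_{ki}=\mathbf 1\{i\in\mathcal L\setminus\mathcal I_k\}$, and let $N=\pi n(K-1)/K$ be the nominal training size. For a deterministic penalty matrix $\Lambda\succeq0$, set
$$R_k=\Big(\Lambda+\frac1n\sum_iD_{ki}g_ig_i^\top\Big)^{-1},\qquad \hat\beta_k=R_k\,\frac1n\sum_iD_{ki}g_iY_i.$$
Each unit $i\in\mathcal I_k$ is scored as $\hat Y_i=g_i^\top\hat\beta_k$. The case $\Lambda=0$ is Chen's all-units OLS protocol.

**Assumption 1 (Fourth moments).** The variables $Y^4$, $(u^\top g)^4$, and $|g|^4/n^2$ are uniformly integrable, over $n$ and over $|u|\le1$.

**Assumption 2 (Conditioning).** There are $c_0,\eta>0$ such that
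$$\Pr\Big\{\lambda_{\min}\Big(\Lambda+\frac1n\sum_{i\le(1-\eta)N}g_ig_i^\top\Big)<c_0\Big\}$$
tends to zero faster than every power of $1/n$.

If $q=O(n)$, the condition on $|g|$ follows from the condition on $u^\top g$ by Jensen's inequality. OLS is invariant to linear changes of coordinates, so for $\Lambda=0$ we discard redundant directions and normalize $\mathbb E[gg^\top]=I$. Assumption 2 holds in each of the following cases.

- *OLS with any design*, if $\mathbb E(u^\top g)^4\le h^2|u|^4$ for a fixed $h>1$ and $q\le N/(100h^2)$. Oliveira (2013, Theorem 3.1) shows that the average of $m$ copies of $gg^\top$ has smallest eigenvalue at least $1-7h\sqrt{(q+2\log(2/\epsilon))/m}$, with probability at least $1-\epsilon$.
- *OLS with a Gaussian design*, if $\limsup q/N<1$. The smallest singular value of an $m\times q$ standard Gaussian matrix falls below $\sqrt m-\sqrt q-x$ with probability at most $e^{-x^2/2}$ (Davidson and Szarek, 2001).
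- *Ridge with $\Lambda\succeq c_0I$*, including $q>n$.

**The SI estimand.** Define
$$\tau_{\mathrm{SI}}^{(n)}=\frac1K\sum_{k=1}^Kd_0^\top\,\mathbb E\big[\hat\beta_k\,\big|\,\|R_k\|\le1/c_0\big].\tag{2}$$
This is the treatment effect on the index that the training procedure produces on average. The conditioning only removes ill-conditioned fits, which have negligible probability.

### 2.2 Two Estimators and Their Covariance

Write $\hat\tau_V^{\mathrm{all}}$ and $\hat\tau_V^{\mathcal L}$ for the difference in arm means of a variable $V$, over all units and over labeled units. For a bounded deterministic sequence $\lambda=\lambda_n$,
$$\hat\tau_{\mathrm{SI}}=\hat\tau_{\hat Y}^{\mathrm{all}},\qquad \hat\tau_{\mathrm{PPI}}=\hat\tau_Y^{\mathcal L}+\lambda\big(\hat\tau_{\hat Y}^{\mathrm{all}}-\hat\tau_{\hat Y}^{\mathcal L}\big).$$
We index SI by $e=1$ and PPI++ by $e=2$. The covariance estimator has three ingredients.

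**Residuals and leverages.** Put $\ell_i=(n/|\mathcal L|)\mathbf 1\{i\in\mathcal L\}$, $c_i^1=A_i$, and $c_i^2=\lambda(1-\ell_i)A_i$. Define
$$\hat\alpha_k^e=R_k\,\frac1n\sum_{i\in\mathcal I_k}c_i^eg_i,\qquad w_{ki}=1-\frac{D_{ki}\,g_i^\top R_kg_i}{n},$$
$$r_{ki}=D_{ki}(Y_i-g_i^\top\hat\beta_k),\qquad \tilde r^e_{ki}=\mathbf 1\{i\in\mathcal I_k\}c_i^e-D_{ki}\,g_i^\top\hat\alpha_k^e.$$

**Jackknife values.** With bars denoting arm means, form
$$c_i^e\big(\hat Y_i-\bar{\hat Y}_{T_i}\big)+\mathbf 1\{e=2\}\,\ell_iA_i\big(Y_i-\bar Y^{\mathcal L}_{T_i}\big)-\sum_k\frac{\tilde r^e_{ki}\,r_{ki}}{w_{ki}}.\tag{3}$$
Let $\hat\phi_i^e$ be this quantity minus its average over the cell of unit $i$.

**A correction matrix.** Let $\Gamma$ be the $n\times n$ matrix with zero diagonal and
$$\Gamma_{ij}=\Big(\frac{g_i^\top R_1g_j}{n\,w_{1i}w_{1j}}\Big)^2\qquad(i\ne j).$$
With $U=\mathrm{diag}(D_{1i}w_{1i})$, and with $|\cdot|$ denoting the absolute value of a symmetric matrix, set
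$$\hat B=\Gamma-\Gamma U\big(I+|U\Gamma U|\big)^{-1}U\Gamma.\tag{4}$$

Writing $\circ$ for the entrywise product of vectors, the covariance estimator is
$$\hat\Omega_{ee'}=\frac1n\sum_i\hat\phi_i^e\hat\phi_i^{e'}-\frac1n\sum_{k,l=1}^K\Big\{(\tilde r_k^e\circ\tilde r_l^{e'})^\top\hat B\,(r_k\circ r_l)+(\tilde r_k^e\circ r_l)^\top\hat B\,(r_k\circ\tilde r_l^{e'})\Big\}.\tag{5}$$
It uses no resampling and has no tuning parameter.

### 2.3 Structural Properties

**Proposition 1 (Joint distribution with a high-dimensional learned index).** Under (1) and Assumptions 1 and 2, there are bounded deterministic covariance matrices $\Omega_n$ with the following properties.

(a) The bounded-Lipschitz distance between $\mathcal N(0,\Omega_n)$ and the law of
$$\sqrt n\begin{pmatrix}\hat\tau_{\mathrm{SI}}-\tau_{\mathrm{SI}}^{(n)}\\ \hat\tau_{\mathrm{PPI}}-\tau\end{pmatrix}$$
tends to zero.

(b) $\hat\Omega-\Omega_n\to0$ in probability.

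(c) Both statements remain true if the estimators and $\hat\Omega$ use an estimate $\hat\lambda$ with $\hat\lambda-\lambda_n\to0$ in probability.

Three points explain the result.

*The first stage now matters for PPI++.* PPI++ remains centered at $\tau$ under any misspecification. However, each labeled unit is scored in one fold and trains the other $K-1$ fits. The resulting dependence between folds enters its variance at first order.

*The covariance has an explicit form.* Up to $o(1)$, $\Omega_n$ is the population version of (5), given in Lemma 5. There $\hat B$ becomes the integral operator with kernel $(g^\top\bar R\tilde g)^2/n$, where $\bar R$ is the mean inverse Gram matrix. The first correction in (5) is related to the Hadamard-product estimators of Hartley et al. (1969) and Cattaneo et al. (2018). The second correction pairs weights with residuals and is needed under misspecification.

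*Estimated tuning is covered.* Chen's exact-variance tuning rule is a ratio of sample moments of $(Y,\hat Y)$. By Lemma 2, each moment is within $o_p(1)$ of a bounded deterministic sequence. Part (c) therefore applies when $\pi<1$ and the within-arm variance of $\hat Y$ stays away from zero.

For the next statement take $\Lambda=0$ and $\mathbb E[gg^\top]=I$. Put $\beta_0=\mathbb E[gY]$, $f_0=g^\top\beta_0$, and $\varepsilon=Y-f_0$. Let $L\sim\mathrm{Bernoulli}(\pi)$ be independent of the record. Chen's limiting covariance $\Omega^0$ is the covariance matrix of
$$\phi^{\mathrm{SI}}=A(f_0-\mathbb E[f_0\mid T])+\frac L\pi\,d_0^\top g\,\varepsilon,$$
$$\phi^{\mathrm{PPI}}=\frac L\pi A(Y-\mathbb E[Y\mid T])+\lambda\Big(1-\frac L\pi\Big)A(f_0-\mathbb E[f_0\mid T]).$$

**Proposition 2 (The center, and the low-dimensional case).** Assume the conditions of Proposition 1 with $\Lambda=0$.

(a) If $\mathbb E[Y\mid T,g]=g^\top\beta_0$, then $\tau_{\mathrm{SI}}^{(n)}=\tau$.

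(b) In general, $\tau_{\mathrm{SI}}^{(n)}=d_0^\top\beta_0+O(q/n)$.

(c) If $q=o(n)$, then $\Omega_n-\Omega^0\to0$.

Chen's conclusion therefore holds unchanged whenever $q=o(\sqrt n)$. For a fixed law with finite fourth moments, both of our assumptions hold automatically. Propositions 1 and 2 thus contain the original theorem.

### 2.4 Intervals and the Disagreement Diagnostic

Define the disagreement statistic
$$\mathcal T_n=\frac{\sqrt n(\hat\tau_{\mathrm{PPI}}-\hat\tau_{\mathrm{SI}})}{(\hat\Omega_{11}+\hat\Omega_{22}-2\hat\Omega_{12})^{1/2}}.$$

**Proposition 3 (Valid inference).** Assume the conditions of Proposition 1, and suppose that each variance used below is bounded away from zero.

(a) The Wald interval for PPI++ with variance $\hat\Omega_{22}/n$ has asymptotically exact coverage of $\tau$.

(b) The Wald interval for SI with variance $\hat\Omega_{11}/n$ has asymptotically exact coverage of $\tau_{\mathrm{SI}}^{(n)}$.

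(c) If $\Lambda=0$ and $\mathbb E[Y\mid T,g]=g^\top\beta_0$, the target of the SI interval is $\tau$, and $\mathcal T_n\xrightarrow{d}\mathcal N(0,1)$.

This follows from Propositions 1 and 2(a) and Slutsky's theorem, applied along subsequences on which $\Omega_n$ converges. The hypothesis in (c) is the joint null of surrogacy and correct specification.

## 3 Results in a Gaussian Design

Let $p=1/2$ and $\Lambda=0$, and fix $\lambda$. Take $g\sim\mathcal N(0,I_q)$ independent of $T$, and
$$Y=g^\top\beta_0+\delta(T-\tfrac12)+\epsilon,$$
where $|\beta_0|$ is fixed and $\epsilon$ is independent standard normal noise. Suppose $q/N\to\gamma\in(0,1)$. Put
$$\sigma^2=1+\frac{\delta^2}4,\qquad \zeta=\frac\gamma{1-\gamma},\qquad \chi=\frac{\gamma}{1-\gamma\frac{K-2}{K-1}},\qquad c_L=\Big(1,\,-\lambda\frac{1-\pi}\pi\Big)^\top.$$

**Proposition 4 (Failure of the fixed-dimension formulas).** In this design,
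$$\Omega_n=\Omega^0+4\sigma^2\zeta\,\mathrm{diag}\Big(1,\ \lambda^2\frac{1-\pi}\pi\Big)+\pi\delta^2\chi\,c_Lc_L^\top+o(1).\tag{6}$$

(a) The fixed-predictor PPI++ variance of Chen (2026, Proposition 5) captures the first two terms and omits the third. Its interval undercovers whenever $\delta\lambda(1-\pi)\ne0$.

(b) Let $\delta=0$, so that the null holds. The limit inferior of the rejection probability of the diagnostic based on Chen's sandwich tends to one as $\gamma\uparrow1$.

For example, take $K=5$, $\pi=0.2$, $\lambda=1$, $\delta=2$, and $\gamma=1/2$. The PPI++ variance is $62.24/n$, while the fixed-predictor formula gives $52/n$. The nominal 95% interval then has limiting coverage 92.7%. Proposition 3 gives nominal coverage and size for every $\gamma<1$.

## 4 Discussion and Conclusion

Joint normality of the surrogate index and PPI++ does not require a consistently estimated index. With proportionally many predictors, the point estimates can be computed as before, and the covariance should be estimated by (5).

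The results have limits. Under misspecification or a ridge penalty, the SI center depends on the training size. Proposition 1 does not then give an interval for $d_0^\top\beta_0$, which is the kind of target addressed by the debiasing methods in Section 1. The guarantees are asymptotic, and we report no simulations. In a finite sample, (5) need not be positive semidefinite, and computing it requires $n\times n$ matrices. Tree learners, nonrandom labeling, and outcomes rare enough to violate Assumption 1 after standardization are not covered.

# Appendix

## A A Central Limit Theorem for Least-Squares Forms

The martingale decomposition below is the standard method for bilinear forms of resolvents (Bai et al., 2007). Lemma 2 takes the place of the independence of coordinates assumed in that work.

### A.1 Conventions

**Regularization.** Throughout the proofs we add $n^{-a_0}I$ to $\Lambda$, for a large constant $a_0$. This changes none of the conclusions, for the following reason.

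With probability tending to one, all $R_k$ and their leave-one-out versions have norm at most $1/c_0$, and $\max_i(|g_i|+|Y_i|)\le n$. On that event, every quantity in Section 2.2 is Lipschitz in the added penalty, with a constant bounded by a fixed power of $n$. Here we use that the matrix absolute value is Lipschitz in the Frobenius norm. The estimators therefore change by $o_p(1/n)$.

Also, $\mathbb E|n^{-1}\sum_iD_{ki}g_iY_i|^2=O(1)$. By Cauchy–Schwarz and Assumption 2, the regularized fits satisfy
$$\tau_{\mathrm{SI}}^{(n)}=K^{-1}\sum_kd_0^\top\mathbb E\hat\beta_k+o(1/n).$$

**Uniform integrability.** An array is $\mathrm{UI}_r$ if its $r$th absolute powers are uniformly integrable over all indices. We use these elementary facts.

- A product of two $\mathrm{UI}_{2r}$ arrays is $\mathrm{UI}_r$.
- Averages and conditional expectations preserve $\mathrm{UI}_r$.
- A $\mathrm{UI}_r$ array that tends to zero in probability tends to zero in $L^r$.
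- If $|\theta|$ is $\mathrm{UI}_4$ and $\theta$ is independent of $g$, then $g^\top\theta$ is $\mathrm{UI}_4$. To see this, write $g^\top\theta=|\theta|\,g^\top u$ and truncate each factor.

**Fits.** Let $\omega_1,\dots,\omega_n$ be independent random elements. A *sample* is a sequence of records $Z_j=Z_j(\omega_j)$, each with law $P$. Several coupled samples may be read from the same elements.

A *fit* is specified by four things:

- a sample;
- deterministic $D_j\in\{0,1\}$ with $\sum_jD_j=N(1+o(1))$;
- a deterministic vector $v$ with $|v|\le C$;
- responses $y_j=y_j(Z_j)$ with $|y_j|\le C(1+D_j|Y_j|)$.

It produces
$$R=\Big(\Lambda+\frac1n\sum_jD_jg_jg_j^\top\Big)^{-1},\qquad \xi=v+\frac1n\sum_jg_jy_j,\qquad\theta=R\xi.$$
Both $\hat\beta_k$ and $\hat\alpha_k^e$ are fits. All estimates below are uniform over units, over couplings, and over fits with common constants.

**Forms.** Suppose two fits $a,b$ share their sample and their $D_j$, and $y_{a,j}y_{b,j}=0$ for every $j$. Their *form* is $\Phi=\xi_a^\top R\xi_b$. Examples are $v^\top\theta$, $v^\top R\tilde v$, and $n^{-1}\sum_{i\in\mathcal I_k}c_i^e\hat Y_i$.

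**Deleting a unit.** A superscript $(i)$ means that $D_i$ and $y_i$ are set to zero. Define
$$x_i=g_i^\top\theta^{(i)},\qquad w_i=\big(1+D_ig_i^\top R^{(i)}g_i/n\big)^{-1},\qquad \psi_i=w_i(y_i-D_ix_i).$$
The Sherman–Morrison formula gives
$$Rg_i=w_iR^{(i)}g_i,\qquad \theta-\theta^{(i)}=\frac1nR^{(i)}g_i\psi_i,\qquad \psi_i=y_i-D_ig_i^\top\theta,\tag{7}$$
as well as $w_i=1-D_ig_i^\top Rg_i/n$ and
$$n(\Phi-\Phi^{(i)})=J_i:=w_i\big(x_{a,i}y_{b,i}+y_{a,i}x_{b,i}-D_ix_{a,i}x_{b,i}\big).\tag{8}$$

We also allow *linear statistics* $n^{-1}\sum_iJ_i$, where $J_i$ is a $\mathrm{UI}_2$ function of $Z_i$ alone. Finally, put
$$\bar R=\mathbb ER_1,\qquad \bar w_i=(1+D_ig_i^\top\bar Rg_i/n)^{-1}.$$

We use the Efron–Stein inequality in the form $\operatorname{Var}F\le\sum_j\mathbb E(F-F_j)^2$, where $F_j$ is any function not involving $\omega_j$.

### A.2 Moment Bounds

**Lemma 1.**

(a) The arrays $\|R\|$, $|\theta|$, $x_i$, $\psi_i$, and $|R^{(i)}g_i|/\sqrt n$ are $\mathrm{UI}_4$. Hence $J_i$ is $\mathrm{UI}_2$ and $|\theta-\theta^{(i)}|=O_p(n^{-1/2})$.

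(b) $\operatorname{Var}\Phi=O(1/n)$.

(c) $\|\mathbb ER-\bar R\|\to0$, $|\mathbb E\hat\beta_k-\mathbb E\hat\beta_l|=o(n^{-1/4})$, and $w_i-\bar w_i\to0$ in probability.

*Proof.* (a) We have $\|R\|\le n^{a_0}$ always, and $\|R\|\le1/c_0$ outside an event of superpolynomially small probability. So all moments of $\|R\|$ are bounded.

Write $\xi=v+\xi_0+\xi_1$, where $\xi_d$ collects the terms with $D_j=d$. The hat matrix is a contraction, so
$$|R\xi_1|^2\le\|R\|\,\xi_1^\top R\xi_1\le\|R\|\,\frac1n\sum_jD_jy_j^2.$$
The last average is $\mathrm{UI}_2$.

The responses in $\xi_0$ are bounded. Write $\xi_0=m+n^{-1}\sum_je_j$, with $|m|\le C$ and $e_j$ independent and centered. Then
$$|\xi_0|^2=|m|^2+\frac2n\sum_jm^\top e_j+\frac1{n^2}\sum_j|e_j|^2+\frac1{n^2}\sum_{i\ne j}e_i^\top e_j.$$
The mean is bounded. The three random terms have variances $O(1/n)$, $O(n^{-3}\mathbb E|g|^4)$, and $O(n^{-2}\mathbb E|g|^2)$, which are all $O(1/n)$. Thus $|\xi_0|$ is $\mathrm{UI}_4$, and so is $|\theta|\mathbf 1\{\|R\|\le1/c_0\}$.

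On the complementary event we use
$$|\theta|^4\le Cn^{4a_0-1}\sum_j(1+|g_j|^4+Y_j^4).$$
That event implies $\|R^{(j)}\|>1/c_0$, which is independent of $Z_j$. Its contribution to $\mathbb E|\theta|^4$ therefore tends to zero. The remaining claims follow from independence, (7), and (8).

(b) Apply Efron–Stein to (8).

(c) By (8), adding one training unit changes $\mathbb E[u^\top Ru]$ and $\mathbb E[u^\top\hat\beta_k]$ by $O(1/n)$, uniformly over $|u|\le1$. Training sizes differ by $o(n)$ between fits, and by $o(n^{3/4})$ between folds. This gives the first two claims.

For the third, condition on $g_i$ with $|g_i|\le C_1\sqrt n$. Then $g_i^\top R^{(i)}g_i/n$ is a form, with variance $O(1/n)$ and mean $g_i^\top\bar Rg_i/n+o(1)$. Let $C_1\to\infty$. ∎

### A.3 Concentration of Leave-One-Out Averages

Take a fixed number of fits, possibly on different samples. Let $X_i$ be the vector of their values $x_i$.

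**Lemma 2.** Let $H_i=h_i(\omega_i,X_i)$. Suppose one of the following holds:

- the $h_i$ and their first two derivatives in the second argument are uniformly bounded; or
- $h_i$ is a polynomial of bounded degree in the second argument, its coefficients are tight, and $H_i$ is $\mathrm{UI}_1$.

Then, in $L^1$,
$$\text{(a)}\quad\mathbb E[H_i\mid\omega_j,\ j\ne i]-\mathbb EH_i\to0,\qquad\qquad\text{(b)}\quad\frac1n\sum_i(H_i-\mathbb EH_i)\to0.$$

*Proof.* In the second case, multiply $h_i$ by a smooth cutoff in $X_i$ and by the indicator that its coefficients are at most a large constant. This changes $H_i$ arbitrarily little in $L^1$, and in $L^2$ if $H_i$ is $\mathrm{UI}_2$. So it suffices to treat the first case.

Let $\Theta$ stack the coefficient vectors with unit $i$ deleted. The conditional expectation in (a) equals $\Psi_i(\Theta)$ for a deterministic function $\Psi_i$. Since $\mathbb E(u^\top g)^2\le C|u|^2$, this function, its gradient, and the operator norm of its Hessian are bounded.

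Delete a further unit $j$ and expand around $\Theta^{(j)}$. By (7), the linear term is a finite sum of expressions $(u^\top R^{(ij)}g_j)\psi_j/n$, where $u$ is bounded and independent of $\omega_j$. Its $L^2$ norm is $O(1/n)$.

The remainder is at most $CS_j/n$, where $S_j=n|\Theta-\Theta^{(j)}|^2$ is $\mathrm{UI}_1$ by Lemma 1. Because $\Psi_i$ is also bounded, Efron–Stein gives
$$\operatorname{Var}\Psi_i(\Theta)\le\frac Cn+C\sum_j\mathbb E\min(1,S_j/n)^2\le\frac Cn+C\max_j\mathbb E\big[S_j\min(1,S_j/n)\big]\to0.$$
This proves (a).

For (b), take $i\ne j$ and delete both units from all fits. This changes $H_i$ and $H_j$ by $o(1)$ in $L^2$. The modified variables are conditionally independent given the other units, and their conditional means have vanishing variance by the bound just proved. Hence $\operatorname{Cov}(H_i,H_j)\to0$ uniformly. ∎

### A.4 Normal Approximation

**Lemma 3.** Let $F$ be a vector of a fixed number of forms and linear statistics. The bounded-Lipschitz distance between the law of $\sqrt n(F-\mathbb EF)$ and $\mathcal N(0,n\operatorname{Cov}F)$ tends to zero.

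*Proof.* The covariances are bounded by Lemma 1. By passing to subsequences and using the Cramér–Wold device, we may take $F$ to be a scalar linear combination. Let $J_i$ be the same combination of the increments.

Write $\mathbb E_i$ for conditional expectation given $\omega_1,\dots,\omega_i$. Since $F^{(i)}$ does not involve $\omega_i$,
$$\sqrt n(F-\mathbb EF)=n^{-1/2}\sum_i(\mathbb E_i-\mathbb E_{i-1})J_i.$$
Fix $\epsilon>0$. Replace each $w_i$ by $\bar w_i$ and truncate as in Lemma 2. This gives bounded smooth $H_i$ with $\|J_i-H_i\|_2\le\epsilon$ for all $i$ and all large $n$. Martingale differences are orthogonal, so the sum changes by at most $\epsilon$ in $L^2$.

The conditional variance of $(\mathbb E_i-\mathbb E_{i-1})H_i$ is
$$\mathbb E_{i-1}[H_i\tilde H_i]-(\mathbb E_{i-1}H_i)^2,$$
where $\tilde H_i$ is computed with $\omega_{i+1},\dots,\omega_n$ replaced by independent copies. After adjoining the copies to the elements, $H_i\tilde H_i$ is a bounded smooth function of twice as many fits. Lemma 2(a) and the tower property show that both terms are within $o(1)$ of constants in $L^1$, uniformly in $i$.

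The predictable variation of the martingale therefore differs from its mean by $o_p(1)$, and its increments are $O(n^{-1/2})$. A martingale with uniformly vanishing increments, whose predictable variation converges in probability to a constant, has a normal limit with that variance (Hall and Heyde, 1980, Corollary 3.1). Apply this along subsequences and let $\epsilon\to0$. ∎

## B The Covariance and Its Estimation

We interpolate between the sample and an independent copy, using a resampling identity of the kind found in Chatterjee (2008). The new step is that the terms in this identity satisfy a closed pair of differential equations.

### B.1 Test Units

For $t\in[0,1]$, build a coupled sample by keeping each record with probability $t$ and otherwise drawing a fresh one. A superscript $t$ marks quantities computed from this sample.

A *test unit* $z=(\iota,T,g,Y)$ consists of a uniform index $\iota\in\{1,\dots,n\}$ and an independent fresh record. Inner products $\langle\cdot,\cdot\rangle$ and integral operators refer to $L^2$ of its law. For a fit $a$, set
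$$x_a(z)=g^\top\theta_a,\qquad\psi_a(z)=\bar w\,\{y_{a,\iota}(T,g,Y)-D_\iota x_a(z)\},$$
where $\bar w=(1+D_\iota g^\top\bar Rg/n)^{-1}$. Define $J(z)$ from (8) in the same way. Also put
$$\rho_k(z,\tilde z)=g^\top R_k\tilde g/\sqrt n.$$
We call the variables $x_a$, $\rho_k$, and their coupled versions *fields*. The symbol $\mathsf E$ denotes expectation over the samples with the test units held fixed.

**Lemma 4.** Let $z,z_0,z_1$ be independent test units. The following hold with errors tending to zero in $L^1$, uniformly in $t$.

(a) Consider a product of at most four factors, each a field or a $\mathrm{UI}_4$ function of the test units. Its $\mathsf E$-expectation may be computed as if the fields were jointly Gaussian, with their actual means and covariances.

(b) If each of $f,f'$ is a field or a value $\psi_a(z)$ or $\psi_a^t(z)$, and neither involves $z_0$, then
$$\mathsf E[\rho_k(z_0,z)\rho_l^t(z_0,z)ff']=\mathsf E[\rho_k(z_0,z)\rho_l^t(z_0,z)]\;\mathsf E[ff']+o(1).$$

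*Proof.* (a) Restrict to test units whose design vectors have norm at most $C_1\sqrt n$. Each field is then $\sqrt n$ times a form, with $v$ equal to a test design vector divided by $\sqrt n$. Lemma 3 gives a uniform joint normal approximation.

The fields are $\mathrm{UI}_4$ over samples and test units together. So are their conditional means and standard deviations, and hence their Gaussian counterparts. The products are therefore $\mathrm{UI}_1$. Truncate them and let $C_1\to\infty$.

(b) Let $f$ be a field not involving $z_0$. Given the test units,
$$\operatorname{Cov}(\rho_k(z_0,z),f)=g_0^\top m/\sqrt n,\qquad m=\operatorname{Cov}(R_kg,f).$$
By Lemma 1(b) and homogeneity, $\operatorname{Var}(u^\top R_kg)\le C|g|^2/n$ for $|u|\le1$. Thus $|m|^2\le C(|g|^2/n)\operatorname{Var}f$, which is tight. Since $m$ does not involve $g_0$, the covariance tends to zero in probability. The same holds for $\rho_l^t$.

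For Gaussian fields, the difference between the two sides of (b) is a polynomial in tight means and covariances. Every term contains one of these vanishing covariances. Part (a) and uniform integrability finish the proof. ∎

### B.2 The Covariance Formula

Fix folds $k,l$, possibly equal. Let $\Phi$ be the form of fits $a,b$ that use $R_k$, and let $\Phi'$ be the form of fits $a',b'$ that use $R_l$. Define the kernels and functions
$$G_t(z,\tilde z)=\mathsf E[\rho_k(z,\tilde z)\rho_l^t(z,\tilde z)],\qquad B(z,\tilde z)=\frac{(g^\top\bar R\tilde g)^2}n,$$
$$W(z)=\frac{D_{k\iota}D_{l\iota}}{(1+g^\top\bar Rg/n)^2},\qquad M_{aa'}(z)=\mathsf E[\psi_a(z)\psi_{a'}(z)].$$
Write $G$ for $G_t$ at $t=1$, and regard $W$ as a multiplication operator. The kernels are symmetric and bounded in Hilbert–Schmidt norm, $M_{aa'}$ is bounded in $L^2$, and $0\le W\le1$. Put
$$\bar J_\iota=\mathbb E[J(z)\mid\iota],\qquad V=\mathbb E[J(z)J'(z)]-\mathbb E[\bar J_\iota\bar J'_\iota].$$

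**Lemma 5.** We have
$$n\operatorname{Cov}(\Phi,\Phi')=V-\langle M_{aa'},BM_{bb'}\rangle-\langle M_{ab'},BM_{ba'}\rangle+o(1).\tag{9}$$
If either statistic is linear, the right side is $V+o(1)$. Moreover, $G\succeq0$ and, in Hilbert–Schmidt norm,
$$B=G-GW^{1/2}\big(I+W^{1/2}GW^{1/2}\big)^{-1}W^{1/2}G+o(1).\tag{10}$$

*Proof.*

*Step 1: interpolation.* Give each unit its own retention probability. The covariance of $\Phi$ and $\Phi'^{\,t}$ is affine in each of these probabilities. Its derivative in the $i$th one is the expected covariance over a shared record $Z_i$, given all other records. By (8), that is $n^{-2}$ times the expected conditional covariance of $J_i$ and $J_i'^{\,t}$.

By Lemma 2(a), the conditional means may be replaced by unconditional means. By Lemma 1, the leave-one-out quantities may be replaced by their test-unit versions. Summing over $i$ gives, uniformly in $t$,
$$\frac d{dt}\,n\operatorname{Cov}(\Phi,\Phi'^{\,t})=\mathbb E[J(z)J'^{\,t}(z)]-\mathbb E[\bar J_\iota\bar J'_\iota]+o(1).\tag{11}$$
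The covariance is zero at $t=0$. If either statistic is linear, the two main terms do not depend on $t$, which proves the claim for that case.

*Step 2: two differential equations.* Let $C_t^{aa'}(z)$ be the covariance of $x_a(z)$ and $x_{a'}^t(z)$ given $z$, and put $\Delta_t^{aa'}=C_1^{aa'}-C_t^{aa'}$. Since $\psi_a$ is affine in $x_a$,
$$\mathsf E[\psi_a\psi_{a'}^t]=M_{aa'}-W\Delta_t^{aa'}.$$

Fix test units $z_0,z_1$ and put $v_j=g_j/\sqrt n$. We apply (11) to two pairs of forms.

- The pair $v_0^\top\theta_a$, $v_0^\top\theta_{a'}$. Here $J(z)=\rho_k(z_0,z)\psi_a(z)$, and the left side of (11) is $\frac d{dt}C_t^{aa'}(z_0)$.
- The pair $v_0^\top R_kv_1$, $v_0^\top R_lv_1$. Here $J(z)=-D_{k\iota}\bar w\,\rho_k(z_0,z)\rho_k(z,z_1)$, and the left side is $\frac d{dt}G_t(z_0,z_1)$.

In both cases $\bar J_\iota=g_0^\top m/\sqrt n$, where $m$ does not involve $g_0$. Cauchy–Schwarz bounds $|m|$ by $C$ in the first case and by $C|v_1|$ in the second. So the mean terms vanish in probability. Lemma 4(b) factors the remaining terms, giving
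$$\frac d{dt}C_t^{aa'}=G_t\big(M_{aa'}-W\Delta_t^{aa'}\big)+o(1),\qquad\frac d{dt}G_t=G_tWG_t+o(1).\tag{12}$$

The errors in (12) tend to zero in probability over $z_0,z_1$, because (11) is uniform over bounded $v_0,v_1$. By homogeneity, they are at most $C|v_0|^2$ and $C|v_0|^2|v_1|^2$ respectively, and these bounds are $\mathrm{UI}_2$. The errors therefore vanish in $L^2$ and in Hilbert–Schmidt norm, uniformly in $t$.

*Step 3: solving the equations.* Put $s=1-t$ and
$$E_s=\Delta_t^{aa'}-sG_tM_{aa'},\qquad F_s=(I+sGW)G_t-G.$$
Both vanish at $s=0$. By (12),
$$\frac d{ds}E_s=-G_tWE_s+o(1),\qquad\frac d{ds}F_s=-F_sWG_t+o(1).$$
Gronwall's inequality gives, uniformly in $t$,
$$\Delta_t^{aa'}=sG_tM_{aa'}+o(1),\qquad(I+sGW)G_t=G+o(1).\tag{13}$$
At $t=0$ the two samples are independent, so $G_0=B+o(1)$ by Lemma 1(c).

For $u\in L^2$, let $S_u=\mathbb E[u(z)gg^\top]$. Then
$$\langle u,Gu\rangle=n^{-1}\mathbb E\operatorname{tr}(S_uR_kS_uR_l)\ge0.$$
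Hence the inverse
$$(I+GW)^{-1}=I-GW^{1/2}(I+W^{1/2}GW^{1/2})^{-1}W^{1/2}$$
exists and is bounded. The second identity in (13), at $s=1$, now gives (10).

*Step 4: integrating.* As a function of $(x_a,x_b)$, $J$ has gradient $(\psi_b,\psi_a)$. Its only nonzero second derivative is the mixed one, $-D_{k\iota}\bar w$. Write $\bar\psi=\mathsf E\psi$. By Lemma 4(a) and the Gaussian moment formula, the covariance of $J(z)$ and $J'^{\,t}(z)$ given $z$ equals
$$\bar\psi_b\bar\psi_{b'}C_t^{aa'}+\bar\psi_a\bar\psi_{a'}C_t^{bb'}+WC_t^{aa'}C_t^{bb'},\tag{14}$$
plus the same expression with $a'$ and $b'$ exchanged, up to $o(1)$ in $L^1$.

We have $\bar\psi_a\bar\psi_{a'}=M_{aa'}-WC_1^{aa'}$. So the value of (14) at $1$ exceeds its value at $t$ by
$$M_{bb'}\Delta_t^{aa'}+M_{aa'}\Delta_t^{bb'}-W\Delta_t^{aa'}\Delta_t^{bb'}.$$
By (13) and (12), the mean of this difference over $z$ is
$$\big\langle M_{aa'},(2sG_t-s^2G_tWG_t)M_{bb'}\big\rangle+o(1)=\frac d{ds}\big\langle M_{aa'},s^2G_tM_{bb'}\big\rangle+o(1).$$
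Its integral over $s\in[0,1]$ is $\langle M_{aa'},BM_{bb'}\rangle+o(1)$. The exchanged expression is handled in the same way. The product $\mathsf EJ\cdot\mathsf EJ'^{\,t}$ does not depend on $t$, so integrating (11) gives (9). ∎

### B.3 Estimating the Correction

**Lemma 6.** Let $a,a',b,b'$ be any of the fits $\hat\beta_k,\hat\alpha_k^e$. Let $\hat M_{aa'}\in\mathbb R^n$ have entries $\psi_{a,i}\psi_{a',i}$. Then
$$n^{-1}\hat M_{aa'}^\top\hat B\hat M_{bb'}-\langle M_{aa'},BM_{bb'}\rangle\to0\quad\text{in probability.}$$

*Proof.* Use $G$ and $W$ with $k=l=1$, and write $z_i=(i,Z_i)$. For $\hat u\in\mathbb R^n$ and a deterministic function $u$ with $|u(z)|\le C|g|^2/n$, write $\hat u\approx u$ if
$$n^{-1}\sum_i\{\hat u_i-u(z_i)\}^2\to0\quad\text{in probability.}$$
Cauchy–Schwarz gives $|Gf(z)|\le C\|f\|_2|g|^2/n$, so the images under $G$ used below satisfy this bound.

*Step 1: the entries of $\Gamma$.* For $i\ne j$, let $\rho_{ij}=g_i^\top R_1^{(ij)}g_j/\sqrt n$, which is $\mathrm{UI}_4$. Applying (7) twice gives
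$$n\Gamma_{ij}=\rho_{ij}^2\,\big(w_{1j}^{(i)}/w_{1j}\big)^2.$$
The ratio is at most one, because deleting a unit increases $R_1$. It tends to one in probability by Lemma 1(c), since $1/\bar w_j$ is tight. So we may replace $\Gamma_{ij}$ by $\rho_{ij}^2/n$, with an error that is $o_p(1)$ in Frobenius norm. In particular, $\|\Gamma\|=O_p(1)$.

*Step 2: the action of $\Gamma$.* We claim that
$$\Gamma\hat M_{aa'}\approx GM_{aa'},\qquad\text{and}\qquad\hat u\approx u\ \Longrightarrow\ \Gamma\hat u\approx Gu.\tag{15}$$
By Step 1, we may take $\hat u_j=u(z_j)$ in the second claim. Let $f_j$ denote either $\psi_{a,j}\psi_{a',j}$ or $u(z_j)$. Let $f(z)$ be its test-unit version, and put $\bar f=\mathsf Ef$.

Fix $i$. In $f_j$, replace $w_j$ by $\bar w_j$ and delete unit $i$ from each fit. This changes $f_j$ by $o(1)$ in $L^2$, and hence changes $n^{-1}\sum_{j\ne i}\rho_{ij}^2f_j$ by $o_p(1)$.

Now condition on $Z_i$ with $|g_i|\le C_1\sqrt n$. Then $\rho_{ij}$ is the value $x_j$ for the fit $R_1^{(i)}g_i/\sqrt n$. Apply Lemma 2(b), then Lemma 4(b), and let $C_1\to\infty$. Uniformly in $i$,
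$$\frac1n\sum_{j\ne i}\rho_{ij}^2f_j=\mathbb E_z\,\mathsf E\big[\rho_1(z_i,z)^2f(z)\big]+o_p(1)=G\bar f(z_i)+o_p(1).$$

The square of the left side is at most $(n^{-1}\sum_{j\ne i}\rho_{ij}^4)(n^{-1}\sum_jf_j^2)$. The first factor is $\mathrm{UI}_1$. The second is $O_p(1)$ and does not depend on $i$. On the event that the second factor is bounded, the squared errors thus tend to zero in mean, uniformly in $i$. This proves (15).

*Step 3: the inverse.* By Lemma 1(c), $\hat u\approx u$ implies $U\hat u\approx W^{1/2}u$. Together with (15), this gives, for every polynomial $Q$,
$$\{\Gamma-\Gamma U\,Q(U\Gamma U)\,U\Gamma\}\hat M_{bb'}\approx\{G-GW^{1/2}Q(W^{1/2}GW^{1/2})W^{1/2}G\}M_{bb'}.$$
By Lemma 2(b) and Cauchy–Schwarz, $\hat u\approx u$ also implies
$$n^{-1}\hat M_{aa'}^\top\hat u=\langle M_{aa'},u\rangle+o_p(1).$$

With probability as close to one as desired, the spectra of $U\Gamma U$ and $W^{1/2}GW^{1/2}$ lie in a fixed compact interval. Choose $Q$ to approximate $(1+|x|)^{-1}$ uniformly on that interval. Since $W^{1/2}GW^{1/2}\succeq0$, equations (4) and (10) give the result. ∎

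## C Proofs of the Structural Properties

### C.1 Proof of Proposition 1 (Joint Distribution)

*Step (i): linearize the arm means.* Let $\bar\beta=K^{-1}\sum_k\mathbb E\hat\beta_k$. For arm $j\in\{0,1\}$, put $\mu_j=\mathbb E[g\mid T=j]^\top\bar\beta$. Consider
$$\frac1n\sum_i\mathbf 1\{T_i=j\}(\hat Y_i-\mu_j)\qquad\text{and}\qquad\frac1n\sum_i\ell_i\mathbf 1\{T_i=j\}(\hat Y_i-\mu_j).$$
Each is a sum of $K$ forms and a linear statistic, so each has variance $O(1/n)$. The first has mean zero. The second has mean
$$\Pr(T=j)\sum_k\Big(\frac{|\mathcal L\cap\mathcal I_k|}{|\mathcal L|}-\frac1K\Big)\,\mathbb E[g\mid T=j]^\top(\mathbb E\hat\beta_k-\bar\beta),$$
which is $o(n^{-1/2})$ by (1) and Lemma 1(c).

Replacing the sample arm shares by $p$ and $1-p$ therefore costs $O_p(1/n)$. The same holds for the labeled means of $Y$. So the centered estimators equal $F^e+o_p(n^{-1/2})$, where
$$F^e=\frac1n\sum_i\Big\{c_i^e(\hat Y_i-\mu_{T_i})+\mathbf 1\{e=2\}\,\ell_iA_i\big(Y_i-\mathbb E[Y\mid T_i]\big)\Big\}$$
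and $\mathbb EF^e=o(n^{-1/2})$.

*Step (ii): normality.* Each $F^e$ is a linear statistic plus the sum over $k$ of the forms of $(\hat\alpha_k^e,\hat\beta_k)$. Set $\Omega_n=n\operatorname{Cov}(F)$. Lemma 3 proves (a).

*Step (iii): covariance estimation.* By (7), the values $\psi_i$ for $\hat\beta_k$ and $\hat\alpha_k^e$ are $r_{ki}$ and $\tilde r_{ki}^e$. By (8), the increment of their form is
$$\mathbf 1\{i\in\mathcal I_k\}\,c_i^e\hat Y_i-\tilde r_{ki}^er_{ki}/w_{ki}.$$
Thus (3) is the increment $J_i$ of $F^e$, with the population arm means replaced by consistent estimates.

Apply Lemma 2(b) to products of increments and to their sums over each cell. It shows that the first term of (5) estimates the sum of the terms $V$ in Lemma 5. Cells of size $o(n)$ contribute $o_p(1)$, by uniform integrability. Lemma 6 shows that the rest of (5) estimates the corrections in (9), summed over pairs of folds. This proves (b).

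*Step (iv): estimated tuning.* By Step (i), $\hat\tau_{\hat Y}^{\mathrm{all}}-\hat\tau_{\hat Y}^{\mathcal L}=O_p(n^{-1/2})$. Using $\hat\lambda$ therefore changes PPI++ by $o_p(n^{-1/2})$. The entries of $\hat\Omega$ are polynomials of degree at most two in $\lambda$, with $O_p(1)$ coefficients, so they change by $o_p(1)$. This proves (c). ∎

### C.2 Proof of Proposition 2 (The Center and the Low-Dimensional Case)

Parts (a) and (b) concern the unregularized fits in (2).

(a) Given the design vectors, $\hat\beta_k$ has mean $\beta_0$ whenever $R_k$ exists. Also $\tau=\mathbb E[Ag^\top\beta_0]=d_0^\top\beta_0$.

(b) Put
$$\nu=\frac1n\sum_iD_{ki},\qquad S=\frac1n\sum_iD_{ki}g_ig_i^\top,\qquad m=\frac1n\sum_iD_{ki}g_i\varepsilon_i.$$
Assumption 1 gives $\mathbb E|g|^4\le Cq^2$. Hence $\mathbb E|m|^2\le Cq/n$, and $\mathbb E|(S-\nu I)u|^2\le C|u|^2q/n$ for fixed $u$. Now
$$d_0^\top(\hat\beta_k-\beta_0)=\nu^{-1}d_0^\top m-\nu^{-1}d_0^\top(S-\nu I)R_km.$$
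The first term has mean zero, and conditioning on $\|R_k\|\le1/c_0$ changes that mean by $o(1/n)$. On the same event, the second term has expectation $O(q/n)$ by Cauchy–Schwarz.

(c) Let $q=o(n)$. The same bounds give $|\hat\beta_k-\beta_0|=o_p(1)$. For $\hat\alpha_k^e=R_k\xi$, put $\alpha=\mathbb E\xi/\nu$. Up to the negligible regularization,
$$\hat\alpha_k^e-\alpha=R_k\{\xi-\mathbb E\xi-(S-\nu I)\alpha\}=o_p(1).$$
Here $\alpha=d_0/\{\pi(K-1)\}+o(1)$ for $e=1$, and $\alpha=o(1)$ for $e=2$. Moreover, $\bar w_i\to1$ in probability.

The increments of $F$ therefore differ from $(\phi^{\mathrm{SI}},\phi^{\mathrm{PPI}})$ by $o(1)$ in $L^2$. The latter have mean zero in every cell, so the terms $V$ sum to $\Omega^0+o(1)$. The corrections in (9) vanish because $\|B\|_{\mathrm{HS}}=O(q/n)$. ∎

### C.3 Proof of Proposition 4 (The Gaussian Design)

The normalized inverse Wishart matrices here have bounded moments, so the regularization has no effect on the calculations.

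*Step 1: decomposition.* In this design $d_0=0$ and $\mu_0=\mu_1=0$. The residual is $\varepsilon=\delta(T-\frac12)+\epsilon$. Write $c_i^e=\kappa_i^eA_i$ with deterministic $\kappa_i\in\mathbb R^2$, and put $H_{k,ij}=g_i^\top R_kg_j/n$. Then $F$ is a linear statistic, with scaled covariance $\Omega^0+o(1)$, plus
$$\frac1n\sum_k\sum_{i\in\mathcal I_k}\sum_jD_{kj}\,\kappa_iH_{k,ij}\,A_i\varepsilon_j.$$
Given the design vectors, the two parts are centered and uncorrelated. We have $\mathbb EA^2=4$, $\mathbb E\varepsilon^2=\sigma^2$, and $\mathbb E[A\varepsilon]=\delta$. Also $\kappa_i=c_L+o(1)$ on $\mathcal L$. So, up to $o(1)$, the scaled covariance of the second part is
$$\frac{4\sigma^2}n\sum_k\sum_{i\in\mathcal I_k}\kappa_i\kappa_i^\top\sum_jD_{kj}\,\mathbb EH_{k,ij}^2+\frac{\delta^2c_Lc_L^\top}n\sum_{k\ne l}\ \sum_{i\in\mathcal L\cap\mathcal I_k}\ \sum_{j\in\mathcal L\cap\mathcal I_l}\mathbb E[H_{k,ij}H_{l,ij}].\tag{16}$$

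*Step 2: the first sum.* The inverse Wishart mean is $\bar R=\{n/(N-q)\}(1+o(1))I$. Therefore
$$\sum_jD_{kj}\,\mathbb EH_{k,ij}^2=n^{-1}\mathbb E\operatorname{tr}R_k\to\zeta.$$
Since $n^{-1}\sum_i\kappa_i\kappa_i^\top\to\mathrm{diag}(1,\lambda^2(1-\pi)/\pi)$, this gives the second term of (6).

*Step 3: the cross-fold sum.* In $L^2$ we have
$$\bar w\to1-\gamma\ \text{ on training units},\qquad B1=\frac nN\,\frac{\gamma}{(1-\gamma)^2}+o(1).$$
For $k\ne l$, a fraction $\pi(K-2)/K+o(1)$ of the units trains both fits. Pair the identity $(I+GW)B=G+o(1)$ from (13) with the constant function. Because $G1$ does not depend on $\iota$,
$$\langle1,G1\rangle=\frac nN\,\frac\gamma{(1-\gamma)^2}+\gamma\,\frac{K-2}{K-1}\,\langle1,G1\rangle+o(1).$$
By (7), each pair in the second sum of (16) then satisfies
$$n\,\mathbb E[H_{k,ij}H_{l,ij}]=(1-\gamma)^2\langle1,G1\rangle+o(1)=\frac nN\,\chi+o(1).$$
There are $\pi nN(1+o(1))$ such ordered pairs. This gives the last term of (6).

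*Step 4: part (a).* By Lemma 2(b), the within-arm sample variances of $Y$ and $\hat Y$ converge to $|\beta_0|^2+1$ and $|\beta_0|^2+\sigma^2\zeta$. Their sample covariance converges to $|\beta_0|^2$. So $n$ times the fixed-predictor variance estimator converges to
$$\frac4\pi(|\beta_0|^2+1)+\frac{4(1-\pi)}\pi\big\{\lambda^2(|\beta_0|^2+\sigma^2\zeta)-2\lambda|\beta_0|^2\big\}=\Omega^0_{22}+4\sigma^2\zeta\lambda^2\,\frac{1-\pi}\pi.$$

*Step 5: part (b).* Chen's sandwich uses the OLS fit $\hat\beta$ on all labeled units, its normalized Gram matrix $\hat Q$, its residuals $\hat\varepsilon_i$, and the sample contrast $\hat d$. With probability tending to one, $n$ times its variance estimate for the disagreement is at most
$$\frac Cn\Big\{\sum_{i\in\mathcal L}Y_i^2+\sum_i(g_i^\top\hat\beta)^2+\sum_{i\in\mathcal L}(\hat d^\top\hat Q^{-1}g_i)^2\hat\varepsilon_i^2\Big\}.$$

We have $\limsup q/|\mathcal L|\le1-1/K$. So, with probability tending to one, $\|\hat Q^{-1}\|$, $|\hat d|$, and $\|n^{-1}\sum_ig_ig_i^\top\|$ are bounded by constants that do not depend on $\gamma$. Given the design vectors and treatments, $\mathbb E\hat\varepsilon_i^2\le1$ and $\operatorname{Cov}\hat\beta=\hat Q^{-1}/|\mathcal L|$. The displayed quantity thus has bounded conditional expectation on that event, and it is asymptotically tight uniformly in $\gamma$.

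By (6), the scaled disagreement is asymptotically centered normal with variance at least $4\zeta$. This variance tends to infinity as $\gamma\uparrow1$, which proves (b). ∎
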